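# An exponential barrier for parameter-specific statistics in non-canonical linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

The ABC-PaSS algorithm of Kousathanas et al. updates one parameter at a time and compares simulations with the data through a fixed statistic attached to that parameter. In Gaussian linear models, one number per parameter is sufficient. We determine how far this extends among regression models with $n$ parameters and order $n$ independent observations. We assume a Gaussian prior, a dense design of bounded norm, and a log-density with bounded second and third derivatives.

There are two cases. For natural exponential families, a scalar statistic is sufficient. For every other family, each statistic of any dimension loses a constant amount of Fisher information wherever its acceptance probability exceeds $e^{-cn}$, outside an event of probability $e^{-cn}$. If such a family is log-concave and acceptance probabilities are $e^{-o(n)}$, then the total variation distance between the joint posterior and the stationary distribution of the Gibbs form of the algorithm tends to one. This holds for exact matching, for noisy ABC, and for ordinary tolerances under a density bound. For the Metropolis form we prove a weaker conclusion under further assumptions. As an example, the Gibbs form with exact matching needs $O(n)$ simulations per update for logistic regression and $e^{\Theta(n)}$ for probit regression.

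## Significance Statement

Giving each parameter its own summary statistic is an attractive way to run simulation-based inference with many parameters. It is justified for Gaussian linear models, and one might hope that better statistics would carry the justification over to similar models. For a broad class of regression models, we show that this hope fails as soon as the model leaves the natural exponential families. Any fixed statistic then either discards information or is matched exponentially rarely. Replacing a logit link by a probit link is enough to cause this.

---

Approximate Bayesian Computation (ABC) retains simulations whose summaries resemble those of the data, and such simulations become rare as the number of summaries grows. Kousathanas et al. [1] proposed to avoid this by updating a single parameter $\theta_i$ at a time and matching only a statistic $T_i$ of the data. They proved two theorems. First, at zero tolerance their algorithm, ABC-PaSS, has the posterior as its stationary distribution if each $T_i$ is sufficient for $\theta_i$ when the other parameters are known. Second, Gaussian linear models have such statistics of dimension one. The second theorem motivates their use of fitted linear statistics in other models.

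Three lines of work bear on that extrapolation. The first concerns the Markov chain. Clarté et al. [2] gave convergence conditions for componentwise ABC, and both they and Rodrigues et al. [3] noted that insufficient statistics can produce incompatible conditionals. The second concerns sufficiency. The Pitman–Koopman–Darmois theorem restricts exact sufficiency to exponential families (see [4]), but approximate sufficiency is much cheaper. With a fixed number of parameters and suitable regularity, a summary of logarithmic size is enough [5, 6], and polynomial approximations give usable summaries in regression [7]. The third provides lower bounds for related compression problems, such as storing a logistic loss [8] or estimating an inner product or a correlation by communication [9, 10].

These results leave open whether well-chosen, approximately sufficient statistics can keep ABC-PaSS both accurate and affordable in high dimensions. We know of no earlier lower bound on its cost that holds for all parameter-specific statistics. Here we prove an exponential one, and carry it from the individual update to the stationary distribution.

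## ABC with parameter-specific statistics

Let $\theta\in\mathbb R^n$ have prior $\pi=\mathcal N(0,\sigma^2I)$, and let the data $s$ have law $P_\theta$ with density $p_\theta$. When the index $i$ is clear, $\theta^z$ denotes $\theta$ with $\theta_i$ replaced by $z$. We also write $\pi$ for the marginals of the prior.

An *acceptance rule* for $\theta_i$ is a function $k_i(t|s)\in[0,1]$ that is, for each $s$, a probability density in $t$ with respect to a $\sigma$-finite measure $\lambda_i$. A target $t_i$ is computed from the observed data, and a simulation $s'$ is accepted with probability $k_i(t_i|s')$. There are two standard examples.

- *Exact matching* of a discrete statistic: $k_i(t|s)=\mathbf 1\{T_i(s)=t\}$, and $\lambda_i$ is counting measure.
- *Matching within a tolerance*: $k_i(t|s)=\mathbf 1\{\|T_i(s)-t\|\le\delta_i\}$, and $\lambda_i$ is Lebesgue measure divided by the volume of the ball. The dimension and the norm are arbitrary.

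We call the target *calibrated* if $t_i$ is drawn from $k_i(\cdot|s)$, where $s$ is the observed data. Under exact matching this just means $t_i=T_i(s)$. With a tolerance it is noisy ABC [11, 12]. We call the target *admissible* if it is calibrated, or if $t_i=T_i(s)$ and its $\lambda_i$-density given $\theta$ is at most $e^{o(n)}$, uniformly in $i$ and $\theta$.

Define
$$
L_i(\theta,t)=\mathbb E_\theta\, k_i(t|s),\qquad
a_i(\theta_{-i},t)=\int L_i(\theta^z,t)\,\pi(z)\,dz,\qquad
f_i(z|\theta_{-i},t)=\frac{\pi(z)L_i(\theta^z,t)}{a_i(\theta_{-i},t)} .
$$
Thus $L_i$ is the probability of accepting a simulation at $\theta$. The quantity $a_i$ is the acceptance probability when $\theta_i$ is proposed from the prior, and $f_i$ is the density of the accepted value.

We consider two forms of the algorithm. Each step begins by choosing $i$ uniformly.

1. The *Metropolis form* is the kernel analysed in [1]. It proposes $\theta'$ from a kernel $q_i$ that changes only $\theta_i$. It moves if the simulation at $\theta'$ is accepted and the Metropolis–Hastings test for $\pi$ and $q_i$ is passed. Otherwise it stays.
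2. The *Gibbs form* proposes $\theta_i$ from the prior until a simulation is accepted. It therefore draws from $f_i$, at an expected cost of $1/a_i$ simulations. This is a random-scan version of the sampler in [2], with fixed statistics.

Unless stated otherwise, probabilities refer to a true parameter $\theta^\circ\sim\pi$, data $s\sim P_{\theta^\circ}$, and targets computed from $s$. Given the data and the targets, $\theta^\circ$ is a posterior draw. Let $\Delta$ be the total variation distance from $\pi(\cdot|s)$ to the set of stationary distributions of the chain, with $\Delta=1$ if there is none.

## Sufficient statistics in non-canonical linear models

Suppose that $s_1,\dots,s_m$ are independent given $\theta$, and that $s_j$ has density $y\mapsto e^{\varphi(y,u_j)}$ with respect to a fixed $\sigma$-finite measure, where $u=C\theta$. Primes on $\varphi$ denote derivatives in $u$. The function $\varphi$ and the constants $\sigma,M,\kappa$ do not depend on $n$. Throughout we assume:

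**(A1)** $\varphi(y,\cdot)$ is finite and three times continuously differentiable, with $|\varphi''|\le M$ and $|\varphi'''|\le M$.

**(A2)** $n/\kappa\le m\le\kappa n$, the operator norm of $C$ is at most $\kappa$, and $1/\kappa\le\sqrt n\,|C_{ji}|\le\kappa$ for all $j,i$.

For example, a square matrix with independent uniform entries $\pm n^{-1/2}$ satisfies (A2) with $\kappa=3$, with probability tending to one. We call the model *log-concave* if $\varphi''\le0$.

We call the model *canonical* if, for every $u$, the function $y\mapsto\varphi''(y,u)$ is almost everywhere constant. Applying this at rational $u$, using continuity and integrating twice gives
$$\varphi(y,u)=\varphi(y,0)+u\varphi'(y,0)-B(u)$$
for some function $B$. This is a natural exponential family, and the factorization criterion shows that
$$
T_i(s)=\sum_j C_{ji}\,\varphi'(s_j,0)\tag{1}
$$
is sufficient for $\theta_i$. This classical observation extends the second theorem of [1] to canonical models. Our first result shows that, under (A1) and (A2), it extends no further, even approximately.

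Let $S_i(\theta,s)=\partial_i\log p_\theta(s)$ be the score. Let
$$P_{\theta,t}(ds)=\frac{k_i(t|s)P_\theta(ds)}{L_i(\theta,t)}$$
be the law of an accepted simulation, and put
$$
V_i(\theta,t)=\operatorname{Var}_{P_{\theta,t}}S_i(\theta,s).
$$
For a calibrated target, the mean of $V_i$ given $\theta$ is the Fisher information about $\theta_i$ that is lost by replacing $s$ with $t_i$.

**Theorem 1.** *Suppose that the model satisfies (A1) and (A2) and is not canonical. There is $c_0>0$, depending only on $\varphi,\sigma,\kappa$, such that for every $i$ and every acceptance rule with a calibrated target,*
$$
\mathbb P\Big(L_i(\theta^\circ,t_i)\ge e^{-c_0n}\ \text{ and }\ V_i(\theta^\circ,t_i)\le c_0\Big)\le e^{-c_0n}.
$$

All proofs are in the Appendix. The obstruction is that the score for $\theta_i$ contains an inner product between a data-dependent row of the Hessian and the other parameters. The statistic is computed without knowing those parameters, so it has to describe order $n$ directions of that row. This parallels the Gap-Hamming problem [9]. Our proof uses an auxiliary variable to decouple the two inputs, in the spirit of the common-randomness reduction in [10].

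## Bias of the Markov chain in high dimensions

Errors in individual updates could in principle cancel in the stationary distribution. Theorem 1 lets us exclude this, because its exceptional set is too small for the chain to find in a short run.

Consider a sequence of models with $n\to\infty$. We say that acceptance is *subexponential* if, for every $\varepsilon>0$,
$$
\frac1n\sum_{i=1}^n\mathbb P\big(a_i(\theta^\circ_{-i},t_i)<e^{-\varepsilon n}\big)\longrightarrow0.\tag{2}
$$
By Markov's inequality, (2) holds whenever the *cost per update*, $\frac1n\sum_i\mathbb E[1/a_i(\theta^\circ_{-i},t_i)]$, is $e^{o(n)}$.

**Theorem 2.** *Suppose that the model satisfies (A1) and (A2), is log-concave and is not canonical. For any acceptance rules with admissible targets and subexponential acceptance, the Gibbs form has $\mathbb E\Delta\to1$.*

The proof also covers finite runs. The conclusion remains true if the stationary distribution is replaced by the average of the laws of at least $n$ consecutive states, from any starting distribution.

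### Toy model 1: Logit and probit regression

Take binary observations and a design satisfying (A2) with entries $\pm n^{-1/2}$. Use the Gibbs form with exact matching.

With the logit link the model is canonical, and the statistic (1) takes at most $m+1$ values. The chain is exact. Since $a_i(\theta_{-i},\cdot)$ is the conditional mass function of $t_i$, the cost per update is at most $m+1$.

With the probit link, $\varphi(y,u)=\log\Phi(yu)$ for $y=\pm1$. This model is log-concave and satisfies (A1). It is not canonical, because $(\log\Phi)''$ tends to $0$ at $+\infty$ and to $-1$ at $-\infty$. Fix $0<\varepsilon<1$. Theorem 2, applied along subsequences, shows that any statistics achieving $\mathbb E\Delta\le1-\varepsilon$ cost at least $e^{cn}$ per update for large $n$, where $c>0$ depends on $\varepsilon$. Conversely, $T_i(s)=s$ is exact and costs at most $2^m$. The optimal cost per update is therefore $e^{\Theta(n)}$, so the order of the exponent in Theorem 2 is sharp.

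### The Metropolis form

In the Metropolis form, the rate at which a coordinate moves depends on the state, and we need an assumption to control this. Let $\alpha_n$ be an upper bound for all the $L_i(\theta,t)$. Let $J_n$ be the mean squared length of one step from $\theta^\circ$, with a rejection counting as zero. The proposal kernels are arbitrary but do not depend on the observed data.

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that the targets are calibrated and that $\liminf J_n/\alpha_n>0$. Then the Metropolis form has $\liminf\mathbb E\Delta>0$.*

### Toy model 2: A linear model with logistic noise

Let $s=C\theta+\epsilon$, where the $\epsilon_j$ are independent standard logistic variables and $C$ satisfies (A2). This model is log-concave and satisfies (A1). It is not canonical, since the only canonical location families are Gaussian.

Take any scalar statistics whose variances and densities given $\theta$ are uniformly bounded. Linear statistics of unit variance qualify, because a log-concave density of unit variance is at most one [13]. Use prior proposals and noisy ABC with a common tolerance $\delta$ satisfying $e^{-o(n)}\le\delta\le1$. We check at the end of the Appendix that Theorem 3 applies. Hence no choice of linear statistics, and no tolerance in this range, makes the error vanish.

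## Conclusion

Within the class studied here, the one-statistic-per-parameter theorem of [1] extends exactly to the canonical models. For all other models, retaining nearly all the information about a parameter requires exponentially small acceptance probabilities.

The results have three limitations. They concern the joint posterior and do not exclude accurate low-dimensional marginals. For the Metropolis form we prove only a non-vanishing error, and only under the assumption on $J_n/\alpha_n$. Finally, the statistics are fixed functions of the data, as in [1]. They do not depend on the current state and are not refitted to the observed data.

The last restriction is essential, and it suggests a remedy. If the statistic may depend on $\theta_{-i}$, as it may in [2], one can use the scalar $S_i(\theta^z,s)$ evaluated at $z=0$. Its difference from $S_i(\theta,s)$ has variance at most $M^2\theta_i^2\sum_jC_{ji}^4$, so its average information loss is $O(1/n)$.

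## Materials and methods

### Standard inequalities

We write KL for relative entropy. A variable $X$ is *$v$-subgaussian* if $\mathbb E e^{h(X-\mathbb EX)}\le e^{vh^2/2}$ for all $h$. We use the following facts.

**(I1)** If $X$ is $v$-subgaussian under $P$, then $|\mathbb E_QX-\mathbb E_PX|\le\sqrt{2v\,\mathrm{KL}(Q\|P)}$. A sum of independent variables with ranges of lengths $r_j$ is $\frac14\sum r_j^2$-subgaussian. A $b$-Lipschitz function of a standard Gaussian vector is $b^2$-subgaussian [14].

**(I2)** A law $\mu$ on $\{\pm1\}^m$ can be coupled to the uniform law so that the expected number of differing coordinates is at most $\sqrt{m\,\mathrm{KL}(\mu\|\mathrm{unif})/2}$ (Marton [15]).

**(I3)** A law $\mu$ on $\mathbb R^n$ can be coupled to $\mathcal N(0,I)$ with mean squared distance at most $2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$ (Talagrand [16]).

**(I4)** Under a density proportional to $e^{-U}$ with $\nabla^2U\succeq\sigma^{-2}I$, we have $\operatorname{Var}F\le\sigma^2\mathbb E|\nabla F|^2$ (Brascamp and Lieb [17]).

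### Elementary estimates

From now on $K$ denotes a constant that depends only on $\varphi,\sigma,\kappa$ and may change from line to line.

Integrating the inequality $e^{\varphi(y,u+h)}\ge e^{\varphi(y,u)+h\varphi'(y,u)-Mh^2/2}$ gives $\mathbb E_ue^{h\varphi'}\le e^{Mh^2/2}$. So $\varphi'$ is centred and $M$-subgaussian. This also justifies differentiating twice under the integral sign, which gives $\operatorname{Var}_u\varphi'=-\mathbb E_u\varphi''$.

The same Taylor bounds give
$$
\mathrm{KL}(P_\theta\|P_{\theta'})\le K|\theta-\theta'|^2,\qquad
\mathbb E_{\theta'}(p_\theta/p_{\theta'})^2\le e^{K|\theta-\theta'|^2}.\tag{3}
$$
For one observation the relative entropy is at most $M(u-u')^2/2$. By Pinsker's inequality, its law is therefore Lipschitz in $u$ in total variation. By (3), the Cauchy–Schwarz inequality and $k_i^2\le k_i$,
$$
-\log L_i(\theta',t)\le-2\log L_i(\theta,t)+K|\theta-\theta'|^2.\tag{4}
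$$

Let $U(\theta)=|\theta|^2/(2\sigma^2)-\log p_\theta(s)$, so that the posterior is proportional to $e^{-U}$. In a log-concave model, $\sigma^{-2}I\preceq\nabla^2U\preceq KI$. We have
$$
\partial_i^2U(\theta)=\sigma^{-2}-\sum_jC_{ji}^2\,\varphi''(s_j,u_j).
$$
Put $\bar A_i(\theta)=\mathbb E_\theta\,\partial_i^2U(\theta)$ and $A_i=\mathbb E\bar A_i(\theta^\circ)$. Both $\partial_i^2U$ and $\bar A_i$ are $K/\sqrt n$-Lipschitz in $\theta$. Under $P_\theta$, the variable $\partial_i^2U(\theta)$ is $K/n$-subgaussian. Since $\mathrm{KL}(P_{\theta,t}\|P_\theta)\le-\log L_i(\theta,t)$, (I1) gives
$$
\big|\mathbb E_{\theta,t}\,\partial_i^2U(\theta)-\bar A_i(\theta)\big|\le K\sqrt{-\log L_i(\theta,t)/n}.\tag{5}
$$

Finally, let $g=-\log f_i(\cdot|\theta_{-i},t)$. Differentiating $L_i$ gives the missing-information identities [18]
$$
g'(z)=\mathbb E_{\theta^z,t}\,\partial_iU(\theta^z),\qquad
g''(z)=\mathbb E_{\theta^z,t}\,\partial_i^2U(\theta^z)-V_i(\theta^z,t)\le K.\tag{6}
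$$

## Appendix

**Proof for Theorem 1.** Fix $i$, and write $\theta,t,k,L,V$ for $\theta^\circ,t_i,k_i,L_i,V_i$. We shall choose a small $\tau>0$ and then a much smaller $\eta\le\tau^2$. The constants $K$ depend on neither. Let
$$E=\{L(\theta,t)\ge e^{-\eta n},\ V(\theta,t)\le\eta\},$$
and suppose for a contradiction that $\mathbb P(E)>e^{-\eta n}$. Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation conditional on $E$.

*Step 1: symmetrization.* Generate $\theta=\xi+\tau Z$, where $\xi\sim\mathcal N(0,(\sigma^2-\tau^2)I)$ and $Z\sim\mathcal N(0,I)$ are independent. Draw two independent data sets $s^+,s^-$ from $P_\theta$, and independent uniform signs $x\in\{\pm1\}^m$. Let $s=s^x$ take its $j$-th entry from $s^+$ or $s^-$ according to $x_j$. Then $s\sim P_\theta$. Draw $t$ from $k(\cdot|s)$, and put $W=(\xi,s^+,s^-)$.

Given $(Z,W,t)$, the law of $x$ is
$$
\mu(x)=2^{-m}k(t|s^x)/\bar k,\qquad \bar k=2^{-m}\sum_xk(t|s^x).
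$$
It depends only on $(W,t)$. It is the same under $\mathbb P'$, because $E$ is determined by $(Z,W,t)$. Let $\Sigma$ be its covariance matrix.

The score $S_i(\theta,s)$ equals $\langle x,v(Z)\rangle$ plus a function of $(Z,W)$, where
$$
v_j(Z)=\tfrac12C_{ji}\big[\varphi'(s_j^+,u_j)-\varphi'(s_j^-,u_j)\big],\qquad u=C\xi+\tau CZ .
$$
Since $E$ is determined by $(\theta,t)$, the law of total variance gives
$$
\mathbb E'\,v(Z)^\top\Sigma\,v(Z)\le\mathbb E'V\le\eta.\tag{7}
$$

*Step 2: $\Sigma$ has few small eigenvalues.* Given $(Z,W)$, the target has density $\bar k$, so $\mathbb E[L/\bar k]\le1$. Using $k\le1$ and Jensen's inequality,
$$
\mathbb E'\,\mathrm{KL}(\mu\|\mathrm{unif})\le\mathbb E'[-\log L]+\mathbb E'\log(L/\bar k)\le2\eta n .
$$
Let $\Pi$ be the projection onto the eigenvectors of $\Sigma$ with eigenvalue below $1/4$, and let $d$ be its rank. Given $(W,t)$, couple $x\sim\mu$ to a uniform $\tilde x$ as in (I2). With $\bar x$ the mean of $\mu$,
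$$
d\le\mathbb E|\Pi(\tilde x-\bar x)|^2\le2\,\mathbb E|\tilde x-x|^2+2\operatorname{tr}(\Pi\Sigma)\le8\sqrt{m\,\mathrm{KL}(\mu\|\mathrm{unif})/2}+d/2 .
$$
Together with (7), this yields
$$
\mathbb E'd\le K\sqrt\eta\,n,\qquad \mathbb E'|(I-\Pi)v(Z)|^2\le4\eta.\tag{8}
$$

*Step 3: $Z$ is close to an independent Gaussian.* Let $\mathbb Q$ be the law of the same construction with $s^\pm$ drawn from $P_\xi$. Under $\mathbb Q$, the vector $Z$ is independent of $(W,t)$. For small $\tau$, (3) gives
$$\mathbb E[d\mathbb P/d\mathbb Q]\le\mathbb Ee^{K\tau^2|Z|^2}\le e^{K\tau^2n}.$$
By Jensen's inequality,
$$
\mathrm{KL}(\mathbb P'\|\mathbb Q)\le2\log\frac1{\mathbb P(E)}+K\tau^2n\le K\tau^2n .
$$
Apply the chain rule for relative entropy, and then (I3) conditionally on $(W,t)$. Under $\mathbb P'$ we obtain a standard Gaussian $\tilde Z$, independent of $(W,t)$, with $\mathbb E'|Z-\tilde Z|^2\le K\tau^2n$.

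The map $v$ is $K\tau/\sqrt n$-Lipschitz, so $\mathbb E'|v(Z)-v(\tilde Z)|^2\le K\tau^4$. Taylor's theorem gives $v(\tilde Z)=v(0)+\tau H\tilde Z+e$, where
$$
H=\tfrac12\operatorname{diag}(C_{ji}b_j)_j\,C,\qquad b_j=\varphi''(s_j^+,(C\xi)_j)-\varphi''(s_j^-,(C\xi)_j),
$$
and $|e_j|\le M|C_{ji}|\tau^2(C\tilde Z)_j^2$. Hence $\mathbb E'|e|^2\le K\tau^4$. Since $\Pi$, $v(0)$ and $H$ are functions of $(W,t)$, it follows from (8) that
$$
2\sqrt\eta\ge\tau\big(\mathbb E'\|(I-\Pi)H\|_F^2\big)^{1/2}-K\tau^2,\tag{9}
$$
where $\|\cdot\|_F$ is the Frobenius norm.

*Step 4: $H$ is large in many directions.* By (A2),
$$
\|(I-\Pi)H\|_F^2\ge\|H\|_F^2-d\,\|H\|_{\rm op}^2\ge\frac1{4\kappa^4n}\sum_jb_j^2-\frac{Kd}n.\tag{10}
$$
Put $w(a,u)=2\operatorname{Var}_u\varphi''(y,a)$. This function is Lipschitz in both arguments. Since the model is not canonical, $w(u,u)$ is bounded below by a positive constant on some interval.

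Given $(\xi,Z)$, the $b_j^2$ are independent and bounded, with means $w((C\xi)_j,(C\theta)_j)$. Each $(C\theta)_j$ is a centred Gaussian with variance between $\sigma^2/\kappa^2$ and $\sigma^2\kappa^2$. Therefore $\mathbb Eb_j^2\ge\beta_0-K\tau\ge\beta_0/2$ for a constant $\beta_0>0$ and all small $\tau$.

The sum $\sum_jb_j^2$ is $Kn$-subgaussian. Indeed, this holds conditionally on $(\xi,Z)$, and the conditional mean is a $K\sqrt n$-Lipschitz function of a standard Gaussian vector. Since $\mathrm{KL}(\mathbb P'\|\mathbb P)\le\eta n$, (I1) gives
$$\mathbb E'\sum_jb_j^2\ge\beta_0m/2-K\sqrt\eta\,n.$$

By (8) and (10), there is a constant $\beta>0$ such that $\mathbb E'\|(I-\Pi)H\|_F^2\ge\beta^2$ for all small $\tau$ and $\eta$. Then (9) reads $2\sqrt\eta\ge\beta\tau-K\tau^2$. This is false if $\tau\le\beta/(2K)$ and $\sqrt\eta<\beta\tau/4$. The theorem follows with $c_0=\eta$. $\square$

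**Preparation for Theorems 2 and 3.** We may assume that $c_0\le\sigma^{-2}$. Put $N=\log n$. By (2) and Markov's inequality, there is a sequence $\gamma\to0$ with $\gamma\ge n^{-1/4}$ such that, with probability tending to one, all but $\gamma n$ indices satisfy
$$a_i(\theta^\circ_{-i},t_i)\ge e^{-\gamma n}.$$
Call these indices *cheap*.

Let $G$ be the event on which all but $\gamma n$ indices are cheap and the following two conditions hold:
$$
|\theta_i^\circ|,\quad|\partial_iU(\theta^\circ)|,\quad\sqrt n\,|\partial_i^2U(\theta^\circ)-A_i|,\quad\sqrt n\,|\bar A_i(\theta^\circ)-A_i|\ \le\ N\qquad\text{for all }i,\tag{11}
$$
$$
\sum_i(\partial_iU(\theta^\circ))^2/A_i\le(1+\gamma)n.\tag{12}
$$
Then $\mathbb P(G)\to1$. The variables in (11) are absolute values of centred $K$-subgaussian variables, so a union bound applies. Given $\theta^\circ$, the sum in (12) is a quadratic function of the independent subgaussian variables $\varphi'(s_j,u_j)$. By (A2), its conditional variance is at most $K(n+|\theta^\circ|^2)$. Its conditional mean is
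$$
\sum_i\frac{(\theta_i^\circ)^2/\sigma^4-\sigma^{-2}+\bar A_i(\theta^\circ)}{A_i}=n+O_{\mathbb P}(N\sqrt n).
$$
Chebyshev's inequality now gives (12).

Let $E_i=\{(\theta,t):L_i\ge e^{-c_0n},\ V_i\le c_0\}$. Let $\mathcal B_i$ be the set of pairs $(\theta_{-i},t)$ for which $a_i\ge e^{-c_0n/4}$ and the set $\{z:(\theta^z,t)\in E_i\}$ has $f_i$-probability greater than $e^{-c_0n/2}$. For a calibrated target, the pair $(\theta_{-i},t)$ has density $a_i$ with respect to $\pi\otimes\lambda_i$, and $\theta_i$ has conditional density $f_i$. Theorem 1 therefore gives
$$(\pi\otimes\lambda_i)(\mathcal B_i)\le e^{-c_0n/4}.$$
Call a state $\theta$ *bad* if $(\theta_{-i},t_i)\in\mathcal B_i$ for some $i$. An admissible target has $\lambda_i$-density at most $e^{o(n)}$ given $\theta$; in the calibrated case the density is $L_i\le1$. So for large $n$,
$$
\mathbb P(\theta^\circ\text{ is bad})\le e^{-c_0n/5}.\tag{13}
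$$

The next lemma says that the ABC conditional is flatter than the true conditional, whose curvature is $A_i+o(1)$.

**Lemma.** *Suppose that $G$ holds, $i$ is cheap, $|\theta-\theta^\circ|^2\le\gamma n$, and $\theta$ is not bad. Let $f=e^{-g}=f_i(\cdot|\theta_{-i},t_i)$ and*
$$\mathcal Z=\{z:g''(z)>A_i-c_0/2\}.$$
*Then the $f$-probability of $\mathcal Z$ and the Lebesgue measure of $\mathcal Z\cap[-N,N]$ are both $o(1)$, uniformly.*

*Proof.* Since $i$ is cheap, the Gaussian tail bound gives a $z_0$ with $z_0^2\le K\gamma n$ and $L_i((\theta^\circ)^{z_0},t_i)\ge e^{-\gamma n}/2$. By (4),
$$
-\log L_i(\theta^z,t_i)\le K(\gamma n+z^2)\qquad\text{for all }z.\tag{14}
$$
Hence $a_i(\theta_{-i},t_i)\ge e^{-K\gamma n}$, and $f\ge e^{-K\gamma n}$ on $[-N,N]$. Also $\mathrm{KL}(f\|\pi)\le-\log a_i\le K\gamma n$, so (I3) gives $\mathbb E_fz^2\le K\gamma n$.

The interval $\{z:z^2\le\sqrt\gamma\,n\}$ therefore has $f$-probability $1-o(1)$, and it contains $[-N,N]$. On this interval, (14) gives $L_i(\theta^z,t_i)\ge e^{-c_0n}$. Combining (5), (6), (11) and (14) with the Lipschitz bound for $\bar A_i$ gives
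$$
g''(z)=A_i-V_i(\theta^z,t_i)+o(1).
$$
So every point of $\mathcal Z$ in the interval has $(\theta^z,t_i)\in E_i$. Since $\theta$ is not bad and $a_i\ge e^{-c_0n/4}$, these points have $f$-probability at most $e^{-c_0n/2}$. Those in $[-N,N]$ then have Lebesgue measure at most $e^{K\gamma n-c_0n/2}$. $\square$

**Proof for Theorem 2.** We show that the chain started from the posterior leaves a typical set and does not soon return. A stationary chain cannot do this with high probability.

*Step 1: one update.* Suppose that $G$ holds and $|\theta-\theta^\circ|^2\le\gamma n$. Fix $i$, and let $z_*$ minimize $z\mapsto U(\theta^z)$. Then
$$|z_*-\theta_i|\le\sigma^2|\partial_iU(\theta)|\le K\sqrt{\gamma n}.$$
Within distance $K\sqrt{\gamma n}$ of $\theta^\circ$ we have $\partial_i^2U\ge A_i-\varepsilon$, where $\varepsilon=O(\sqrt\gamma)$. Compare both $U(\theta^z)$ and $U(\theta)$ with $U(\theta^{z_*})$. For any fixed $R$ and large $n$, convexity gives, for all $z$,
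$$
U(\theta^z)-U(\theta)\ge\frac{A_i-\varepsilon}2\min\{(z-z_*)^2,R^2\}-\frac{(\partial_iU(\theta))^2}{2(A_i-\varepsilon)}.\tag{15}
$$
Call the first term on the right the *gain* and the subtracted term the *loss*.

Suppose also that $i$ is cheap and $\theta$ is not bad. The function $z\mapsto L_i(\theta^z,t_i)$ and its first two derivatives are bounded, so integration by parts against $f$ produces no boundary terms. By the Lemma and (6), for large $n$,
$$
\mathbb E_f(g')^2=\mathbb E_fg''\le A_i-c_0/4 .
$$
Let $\chi(z)$ be $z-z_*$ clipped to $[-R,R]$, and let $Y=\mathbb E_f\chi^2$. Then
$$
1-Y/R^2\le\mathbb E_f\chi'=\mathbb E_f[\chi g']\le\sqrt{Y(A_i-c_0/4)} .
$$
Either $Y\ge2\sigma^2$, in which case $A_iY\ge2$, or
$$Y\ge\frac{(1-2\sigma^2/R^2)^2}{A_i-c_0/4}.$$
Since $A_i\le K$, we can fix $R$ and $c_1>0$ so that the expected gain is at least $\frac12+c_1$ for large $n$.

*Step 2: the chain avoids bad states.* Start the chain at $X_0=\theta^\circ$. Fix an integer $r$, put $h=\lceil n^{0.6}\rceil$, and run $rh$ steps. Call a draw *large* if its absolute value exceeds $N$. On $G$, as long as no draw has been large,
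$$|X_l-\theta^\circ|^2\le4lN^2\le\gamma n.$$

Every $f_i(\cdot|\theta_{-i},t)$ is a mixture over $s'$ of the true conditionals $\pi(\cdot|\theta_{-i},s')$. These have densities bounded by $K$, because $\partial_i^2U\le K$. Hence $f_i\le K$ everywhere.

Condition on $\theta^\circ$, the data, the targets and the chosen indices. Let $\mathcal J$ be the set of indices chosen in the first $l$ steps. On the event that no draw has been large, $(X_l)_{\mathcal J}$ has a sub-probability density that is supported on $[-N,N]^{\mathcal J}$ and bounded by $(2KN)^l$. The other coordinates equal those of $\theta^\circ$.

We compare this with the exact conditional $\pi(\theta_{\mathcal J}|\theta^\circ_{-\mathcal J},s)$. By (11) and strong convexity, its mode lies within $\sigma^2N\sqrt l$ of $\theta^\circ_{\mathcal J}$. The bounds on $\nabla^2U$ then show that its density is at least $e^{-KlN^2}$ on $[-N,N]^{\mathcal J}$. Resampling $\theta^\circ_{\mathcal J}$ from this conditional preserves the joint law of the parameter, the data and the targets. By (13),
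$$
\mathbb P(G,\ \text{no large draw by step }l,\ X_l\text{ is bad})\le e^{KlN^2-c_0n/5}.
$$
The sum of these bounds over $l\le rh$ tends to zero.

*Step 3: the chain leaves the typical set.* Let
$$
\mathcal A=\Big\{\theta:\ \max_i|\theta_i|\le N,\ \ \big|U(\theta)-\mathbb E[U(\theta^\circ)|s]\big|\le n^{0.55}\Big\}.
$$
By (I4) and integration by parts, the posterior variance of $U$ is at most $\sigma^2\mathbb E[\operatorname{tr}\nabla^2U\,|\,s]\le Kn$. So $X_0\in\mathcal A$ with probability tending to one.

Work on $G$, and stop the chain at the first large draw or bad state. Before it stops, the gains are nonnegative and bounded by a constant, and their conditional means are at least $(1-\gamma)(\frac12+c_1)$.

In the loss, replacing $X_l$ by $\theta^\circ$ causes an expected absolute error per step of at most
$$
\frac Kn\,|\nabla U(X_l)-\nabla U(\theta^\circ)|\,\big(|\nabla U(X_l)|+|\nabla U(\theta^\circ)|\big)\le K\sqrt\gamma .
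$$
Given $(\theta^\circ,s)$, the replaced losses are independent and bounded by $KN^2$. By (12), their means are at most $\frac12+o(1)$.

Now sum (15). Use Markov's inequality for the replacement errors and Chebyshev's inequality for the centred gains and losses. With probability tending to one, at every time $l\in\{h,2h,\dots,rh\}$ by which the chain has not stopped,
$$
U(X_l)-U(X_0)\ge c_1l/2>2n^{0.55}.
$$
By Step 2, the probability of reaching a bad state before a large draw tends to zero. After the first large draw, the chain stays outside $\mathcal A$ at least until that coordinate is chosen again. This happens within the run with probability at most $rh/n$. Hence the event
$$
\mathcal F=\{X_0\in\mathcal A,\ \ X_h\notin\mathcal A,\ \dots,\ X_{rh}\notin\mathcal A\}
$$
has probability tending to one.

*Step 4: comparison with a stationary chain.* Fix the data and the targets. Let $\psi(\theta)\in[0,1]$ be the probability of $\mathcal F$ for the chain started at $\theta$. The shifts of $\mathcal F$ by $0,h,\dots,rh$ steps are disjoint events, so every stationary distribution $\nu$ has $\int\psi\,d\nu\le1/(r+1)$. Thus
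$$
\mathbb E\Delta\ge\mathbb E\,\psi(\theta^\circ)-\frac1{r+1}=1-\frac1{r+1}-o(1).
$$
Since $r$ is arbitrary, the theorem follows.

For finite runs, note that among any $n'$ consecutive shifts of $\mathcal F$, at most $n'/(r+1)+h$ can occur. The average of the laws of $n'\ge n$ consecutive states therefore gives $\psi$ a mean of at most $1/(r+1)+h/n$, and the same conclusion holds. $\square$

**Proof for Theorem 3.** Divide every probability of moving by $\alpha_n$. The result is still a Markov kernel, and it has the same stationary distributions. Take one step of this kernel from $\theta^\circ$ to $\theta'$, using a uniform index $i$. Put $z=\theta_i^\circ$ and $z'=\theta_i'$, so that $\mathbb E(z'-z)^2=J_n/\alpha_n$.

*Step 1: $U$ increases on average.* The target is calibrated, so given $(i,\theta^\circ_{-i},t_i)$ the variable $z$ has density $f=e^{-g}$. The update is reversible for $f$, so $(z,z')$ is conditionally exchangeable. In particular, $z$ and $z'$ both have law $\mathcal N(0,\sigma^2)$. Moreover, $z'$ is independent of $s$ given $(i,\theta^\circ,t_i)$.

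Taylor's theorem gives $\mathbb E(U(\theta')-U(\theta^\circ))^2\le K$. Combined with (6) and exchangeability, it also gives
$$
\begin{aligned}
\mathbb E[U(\theta')-U(\theta^\circ)]
&=\mathbb E\big[(z'-z)g'(z)+\tfrac12A_i(z'-z)^2\big]+o(1)\\
&=\tfrac12\,\mathbb E\Big[(z'-z)\int_z^{z'}(A_i-g'')\Big]+o(1).
\end{aligned}
$$
The last bracket is always at least $-K(z'-z)^2$. With probability $1-o(1)$, the Lemma applies at $\theta^\circ$ and $|z|,|z'|\le N$. In that case the bracket is at least $\frac12c_0(z'-z)^2-o(1)|z'-z|$. Since $z'-z$ has a bounded fourth moment,
$$
\mathbb E[U(\theta')-U(\theta^\circ)]\ge\frac{c_0J_n}{4\alpha_n}-o(1).\tag{16}
$$

*Step 2: no state can compensate by much.* Let $\hat\theta$ be the posterior mode, and put $F=\min\{U-U(\hat\theta),\Lambda n\}$. By (12) and strong convexity, we can fix the constant $\Lambda$ so that, with probability tending to one, the truncation affects neither $\theta^\circ$ nor $\theta'$. By the second moment bound, (16) then holds with $F$ in place of $U$.

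Let $D(\theta)$ be the expected change of $F$ in one step from $\theta$, given the data and the targets. We claim that $D\ge-K$ everywhere. It is enough to show that
$$
\sum_i\big(F(\theta)-\inf_zF(\theta^z)\big)\le Kn .
$$
If $|\theta-\hat\theta|^2\le4\sigma^2\Lambda n$, the sum is at most $\sigma^2|\nabla U(\theta)|^2/2\le Kn$. Otherwise, the $i$-th term can be nonzero only if $\sum_{j\ne i}(\theta_j-\hat\theta_j)^2<2\sigma^2\Lambda n$. This holds for at most one $i$, so the sum is at most $\Lambda n$.

*Step 3: conclusion.* Since $F$ is bounded, every stationary $\nu$ has $\int D\,d\nu=0$. For $R>0$, the function $\min\{D,R\}$ takes values in $[-K,R]$ and has nonpositive mean under $\nu$. Therefore
$$
(K+R)\,\mathbb E\Delta\ge\mathbb E\min\{D(\theta^\circ),R\}\ge\mathbb ED(\theta^\circ)-\frac{\mathbb ED(\theta^\circ)^2}R\ge\frac{c_0J_n}{4\alpha_n}-\frac KR-o(1).
$$
Taking $R$ to be a large constant proves the theorem. $\square$

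**Verification for Toy model 2.** The density bound lets us take $\alpha_n$ to be a constant multiple of $\delta$. Given $\theta^\circ$, the target has Lebesgue density $L_i(\theta^\circ,\cdot)/(2\delta)$ and bounded variance. With high probability it lies in an interval of bounded length, so $\delta/L_i(\theta^\circ,t_i)$ is bounded in probability, uniformly in $i$ and $n$.

Let $\theta^*$ be the prior proposal. By (3) and data processing, $\log[L_i(\theta^\circ,t_i)/L_i(\theta^*,t_i)]$ has bounded mean. Its negative part has mean at most one. Hence $\delta/L_i(\theta^*,t_i)$ is also bounded in probability.

It follows that $J_n=\mathbb E[|\theta^*-\theta^\circ|^2L_i(\theta^*,t_i)]$ is at least a constant multiple of $\delta$. Since $a_i$ is the conditional mean of $L_i(\theta^*,t_i)$, Markov's inequality shows that $\delta/a_i$ is bounded in probability as well. As $\delta\ge e^{-o(n)}$, this gives (2). $\square$
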